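# The Critical ϕ-Mixing Rate for Regularized Least Square Regression with Unbounded Outputs

Claude

*Autonomous unpublished manuscript*

We study how slowly a stationary ϕ-mixing sample may mix before kernel regression loses the capacity independent rate $m^{-r/(2r+1)}$, where $0<r\le1$ is the order of the source condition. If the output has a moment of order $p>2$, regularized least squares attains this rate however slowly the mixing coefficients tend to zero. If only the second moment is bounded, it attains the rate when $\phi_l=O((\log l)^{-1/2})$. This threshold is sharp. Under a second moment bound and $\phi_l\le a(\log(l+1))^{-t}$ with $0<t<1/2$, the minimax error is larger by a factor $\exp\{\Theta((\log m)^{1/2-t})\}$ for every Mercer kernel whose reproducing kernel Hilbert space has dimension at least two.

## 1. Introduction and Main Results

This paper locates the point at which uniform mixing begins to slow down regression learning with unbounded outputs. Consider a compact metric space $X$ and a distribution $\rho$ on $X\times\mathbb R$, with marginal $\rho_X$ and regression function $f_\rho(x)=\mathbb E(y\mid x)$. We observe $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$, a segment of a strictly stationary sequence $\{z_i\}_{i\in\mathbb Z}$ with marginal $\rho$.

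Fix a Mercer kernel $K$ with reproducing kernel Hilbert space $\mathcal H_K$. Write $K_x=K(\cdot,x)$, $\kappa=\sup_x\sqrt{K(x,x)}$, and $L_Kf=\int K_xf(x)\,d\rho_X$. The algorithm under study is

$$f_{\mathbf z,\lambda}=\arg\min_{f\in\mathcal H_K}\Big\{\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2+\lambda\|f\|_K^2\Big\}.\tag{1}$$

Smoothness is measured by the source condition

$$f_\rho=L_K^rg,\qquad\|g\|_{\rho_X}\le R.\tag{2}$$

For $r>1/2$ we identify $f_\rho$ with its representative of least norm in $\mathcal H_K$. For independent samples and $0<r\le1$, the capacity independent rate of (1) in $L^2_{\rho_X}$ is $m^{-r/(2r+1)}$; see [2, 3]. We call it the *independent rate*.

Let $\mathcal M_a^b=\sigma(z_a,\dots,z_b)$.

*Definition 1 (ϕ-mixing).* Put

$$\phi_l=\sup\{|P(B\mid A)-P(B)|:\ A\in\mathcal M_{-\infty}^0,\ P(A)>0,\ B\in\mathcal M_l^\infty\}.$$

The sequence is ϕ-mixing if $\phi_l\to0$. A *mixing rate* is a nonincreasing sequence $\gamma=\{\gamma_l\}$ in $(0,1]$ that tends to zero.

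In [1] the roles of past and future are exchanged. Reversing the sample shows that our theorems hold under either convention.

Building on [4], Chu and Sun [1] analyzed (1) under $\mathbb E|y|^p\le M$, $p\ge2$, and $\phi_l\le al^{-t}$. Up to a logarithm, their rate is $m^{-\theta\min\{t/2,1\}}$, with $\theta=3r/(4r+4)$ for $r<1/2$ and $\theta=r/(2r+1)$ for $1/2\le r\le1$. Their bound saturates at $t=2$, and they observe that $p$ plays no role under ϕ-mixing.

Classical probability already improves on $t=2$. Variances of partial sums grow at most linearly under Ibragimov's condition $\sum_j\phi_{2^j}^{1/2}<\infty$; see [9] and [10, (1.13)]. Inserted into the proof in [1], this gives the independent rate for $1/2\le r\le1$ when $\phi_l=O((\log l)^{-t})$ with $t>2$.

Later work obtains optimal rates for sufficiently fast strong mixing [5], for independent samples with heavy-tailed noise [6], and for dependent inputs with martingale noise [7]. Deb and Mukherjee [8] show that a sufficiently complex function class can mask polynomial long-range dependence. We know of no earlier result that gives the independent rate for (1) with no condition on the speed of mixing, or that identifies a speed of ϕ-mixing necessary for it.

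We use a scale of moment conditions lying between $p=2$ and $p>2$. Such scales are familiar from central limit theory [11].

**Unbounded Hypothesis of Order $s$.** For $0<s\le1/2$ we require

$$\mathbb E\big[y^2\exp\{(\log_+|y|)^s\}\big]\le M.\tag{3}$$

For $s=0$ we require $\mathbb Ey^2\le M$.

A bound on $\mathbb E|y|^p$ for any $p>2$ implies (3) with $s=1/2$ and another constant. Fix $M,R>0$. Let $\mathcal P(r,s,\gamma)$ be the class of stationary processes satisfying (2), the unbounded hypothesis of order $s$, and $\phi_l\le\gamma_l$ for all $l$.

**Theorem 2.** *Let $\gamma$ be a mixing rate, and suppose that either*

*(A) $0<s\le1/2$ and $\gamma_l=o((\log l)^{s-1/2})$, or*

*(B) $s=0$ and $\gamma_l=O((\log l)^{-1/2})$.*

*Take $\lambda=m^{-1/(2r+1)}$. For every process in $\mathcal P(r,s,\gamma)$, every $m\ge1$, and every $0<\eta<1$, with confidence $1-\eta$,*

$$\|f_{\mathbf z,\lambda}-f_\rho\|_{\rho_X}\le C\eta^{-1}m^{-r/(2r+1)}\quad\text{if }0<r\le1,$$

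$$\|f_{\mathbf z,\lambda}-f_\rho\|_K\le C\eta^{-1}m^{-(2r-1)/(4r+2)}\quad\text{if }\tfrac12<r\le\tfrac32.$$

*The constant $C$ depends only on $r,s,\gamma,\kappa,M,R$.*

When $s=1/2$, every mixing rate satisfies (A). The next theorem shows that, for $s<1/2$, the exponent of the logarithm cannot be improved by any algorithm.

**Theorem 3.** *Let $\dim\mathcal H_K\ge2$, $r>0$, and $0\le s<1/2$. Let $\gamma$ be a mixing rate with $\inf_l l\gamma_l>0$. There are constants $c,c_1>0$ with the following property. Put*

$$A_m=\exp\{c_1\gamma_m\sqrt{\log m}-(\log m)^s\}.$$

*For all sufficiently large $m$ and every estimator $\hat f$ based on $\mathbf z$, some process in $\mathcal P(r,s,\gamma)$ satisfies*

$$P\Big(\|\hat f-f_\rho\|_{\rho_X}\ge c\,(A_m/m)^{r/(2r+1)}\Big)\ge\frac15.\tag{4}$$

*For $r>1/2$ the same holds in the norm of $\mathcal H_K$, with exponent $(2r-1)/(4r+2)$.*

Beyond the threshold, the upper and lower bounds agree up to the constant in the exponent.

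**Theorem 4.** *Let $0<r\le1$ and $\gamma_l=\min\{1,a(\log(l+1))^{-t}\}$, where $a,t>0$, $s\ge0$, and $s+t<1/2$. There are constants $C_0,C$ such that the choice*

$$\lambda=\big(m^{-1}\exp\{C_0(\log m)^{1/2-t}\}\big)^{1/(2r+1)}$$

*gives $\|f_{\mathbf z,\lambda}-f_\rho\|_{\rho_X}\le C\eta^{-1}\lambda^r$ with confidence $1-\eta$ for every process in $\mathcal P(r,s,\gamma)$. If $\dim\mathcal H_K\ge2$, the lower bound (4) holds with $A_m$ replaced by $\exp\{c_0(\log m)^{1/2-t}\}$ for some $c_0>0$.*

Under the moment hypothesis of [1], we obtain a dichotomy.

**Corollary 5.** *Let $0<r\le1$ and $\dim\mathcal H_K\ge2$, and let $\gamma$ be a mixing rate with $\inf_l l\gamma_l>0$. Consider the stationary processes satisfying (2), $\mathbb E|y|^p\le M$, and $\phi_l\le\gamma_l$.*

*If $p>2$, algorithm (1) attains the independent rate uniformly over this class, with confidence $9/10$. If $p=2$, some estimator does so if and only if $\gamma_l=O((\log l)^{-1/2})$, and in that case (1) does.*

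Sections 2–4 prepare the proofs, which are completed in Section 5. We first comment on the results.

(i) Polynomial decay of any order gives the independent rate for all $0<r\le1$. For $p=2$, the saturation for dependence occurs at $(\log l)^{-1/2}$.

(ii) The observation in [1] that $p$ is irrelevant is correct for polynomial decay. It fails for ϕ-mixing processes in general.

(iii) The endpoint (B) and the absence of a rate condition for $p>2$ do not follow from our general variance bound, which loses an unbounded factor in these cases. They rest on the fact that the conditional mean of a vector-valued sum is governed by its one-dimensional projections and its largest term. In regression, these projections are much smaller than the norm.

(iv) The lower bounds are minimax bounds, so the unfavorable process may depend on $m$. For $0<s<1/2$ we do not decide the case $0<\limsup_l\gamma_l(\log l)^{1/2-s}<\infty$.

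## 2. Sums of Samples Satisfying ϕ-Mixing Condition

In this section the stationary sequence $\{z_i\}$ may take values in any Polish space. Let $\mathcal H$ be a separable real Hilbert space with norm $|\cdot|$. Write $\|\xi\|_q=(\mathbb E|\xi|^q)^{1/q}$ and $\mathbb E_a=\mathbb E(\cdot\mid\mathcal M_{-\infty}^a)$. Constants $C$ are absolute unless they carry a subscript.

If $W$ is bounded and $\mathcal M_{a+1}^\infty$-measurable, then

$$|\mathbb E_aW-\mathbb EW|\le2\phi_1\|W\|_\infty\quad\text{a.s.}\tag{5}$$

We also need a vector form of the usual covariance inequality. Let $U_j$ be $\mathcal M_{-\infty}^0$-measurable, and let $V_j$ be centered and $\mathcal M_1^\infty$-measurable. For conjugate exponents $q,q'$,

$$\sum_j|\mathbb E\langle U_j,V_j\rangle|\le2\phi_1^{1/q}\,\big\|\max_j|U_j|\big\|_q\,\Big\|\sum_j|V_j|\Big\|_{q'}.\tag{6}$$

This is Hölder's inequality for the measure $|P_{(U,V)}-P_U\otimes P_V|$, whose marginals are at most $2\phi_1P_U$ and $2P_V$.

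The next lemma uses a stopping argument of Ottaviani and Hoffmann-Jørgensen type, which Peligrad [12] developed for ϕ-mixing sequences.

**Lemma 6.** *Let $\phi=\phi_1\le1/16$, and let $\xi_i=g_i(z_i)$, $1\le i\le n$, be integrable and $\mathcal H$-valued. Put $T_b=\sum_{i=1}^b\xi_i$ and $\sigma=\max_{b\le n}\mathbb E|T_b|$.*

*(a) There is a random integer $N\ge0$, with $P(N\ge v\mid\mathcal M_{-\infty}^0)\le4^{-v}$ for all $v\in\mathbb N$, such that*

$$|T_n|\le(N+1)\big(32\sigma+\max_i|\xi_i|\big).$$

*(b) If the $\xi_i$ are centered and bounded by $B$, then $|\mathbb E_0T_n|\le4\phi(32\sigma+B)$ a.s.*

*Proof.* For $0\le a\le n$, let $\tau$ be the first $b\in(a,n]$ with $|T_b-T_a|>32\sigma$, and let $\tau=\infty$ if there is none. Markov's inequality gives $P(|T_n-T_b|>16\sigma)\le1/8$ for every $b$. Conditioning on $\{\tau=b\}$, we obtain

$$\tfrac{13}{16}P(\tau<\infty)\le P(|T_n-T_a|>16\sigma)\le\tfrac18.$$

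Hence $P(\tau<\infty\mid\mathcal M_{-\infty}^a)\le2/13+1/16<1/4$. Start at $a=0$, restart at each stopping time, and let $N$ count the stops. This proves (a).

For (b), put $D=\max_a\|\mathbb E_a(T_n-T_a)\|_\infty$. Write $T_n-T_a=W+W'$ with $W=T_{\tau\wedge n}-T_a$. Then $|W|\le32\sigma+B$. Conditioning at time $\tau$ gives $|\mathbb E_aW'|\le D/4$, so also $|\mathbb EW|=|\mathbb EW'|\le D/4$. By (5), $D\le2\phi(32\sigma+B)+D/2$. □

From now on in this section, $\xi_i=g(z_i)$ is centered and $\mathcal H$-valued, and $S_n=\sum_{i=1}^n\xi_i$. The following proposition treats $k$ dyadic scales at once. Its square summation over scales is suggested by the criterion for absolute regularity of Gaussian sequences [13].

**Proposition 7.** *Let $\phi=\phi_1\le1/16$, $\|\xi_0\|_2\le1$, $k\ge1$, and $0\le j\le k$.*

*(a) One has $2^{-j/2}\|S_{2^j}\|_2\le\exp\{C(\phi\sqrt k+k^{-1/8})\}$.*

*(b) If $\mathbb E|\langle u,\xi_0\rangle|\le2^{-k/2}$ for all unit vectors $u$, then $2^{-j/2}\|S_{2^j}\|_2\le\exp\{C\phi^{1/4}\log(2k)\}$.*

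*Proof.* Put $h_j=2^{-j}\|S_{2^j}\|_2^2$ and $\bar h_j=\max\{1,h_0,\dots,h_j\}$. Binary expansion gives

$$\|S_b\|_2\le4(b\bar h_j)^{1/2}\qquad(b\le2^j).\tag{7}$$

For $0\le j<k$, define

$$U_j=(2^j\bar h_j)^{-1/2}\sum_{-2^j<i\le0}\xi_i,\qquad V_j=(2^j\bar h_j)^{-1/2}S_{2^j}.$$

Both have $L^2$ norm at most one, and $h_{j+1}=h_j+\bar h_j\mathbb E\langle U_j,V_j\rangle$. Using (6) with $q=2$ for the first inequality, we get

$$\bar h_{j+1}\le\tfrac32\bar h_j,\qquad\log\bar h_k\le\sum_{j<k}|\mathbb E\langle U_j,V_j\rangle|.\tag{8}$$

Let $\ell_j=4\cdot2^{j/2}$. Define $U_j'',V_j''$ by replacing each $\xi_i$ in $U_j,V_j$ by $\xi_i\mathbf 1\{|\xi_i|>\ell_j\}$ minus its mean. Put $U_j'=U_j-U_j''$ and $V_j'=V_j-V_j''$. Then

$$\langle U_j,V_j\rangle=\langle U_j',V_j''\rangle+\langle U_j'',V_j''\rangle+\langle U_j,V_j'\rangle.$$

We estimate these three terms in order.

*Step 1.* Let $Q=\sum_{i=1}^{2^k}i^{-1/2}|\xi_i|\mathbf 1\{|\xi_i|^2>i\}$. Then $\mathbb EQ\le2$. The largest term of $Q$ exceeds $v$ with probability at most $\sum_iP(|\xi_0|^2>iv^2)\le v^{-2}$. Lemma 6(a) and Hölder's inequality therefore give $\|Q\|_{3/2}\le C$. Summing first over $j$, we find

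$$\sum_j|V_j''|\le4Q+8.\tag{9}$$

This bound remains valid if all the sums $V_j''$ are cut off at a common time $b$. The same calculation gives $\mathbb E\sum_j|U_j''|\le16$.

The summands of $U_j'$ are bounded by $8$. Its partial sums have $L^1$ norm at most $5$, by (7) and $\mathbb E|\xi_0|\mathbf 1\{|\xi_0|>\ell_j\}\le1/\ell_j$. By Lemma 6(a), the $U_j'$ have uniformly exponential tails. Consequently,

$$\big\|\max_j|U_j'|\big\|_3+\mathbb E\max_j|U_j|\le C\log(2k).\tag{10}$$

Now (6) with $q=3$ yields

$$\sum_j|\mathbb E\langle U_j',V_j''\rangle|\le C\phi^{1/3}\log(2k).\tag{11}$$

*Step 2.* Say that $\xi_i$ has level $a\ge0$ if $\ell_a<|\xi_i|\le\ell_{a+1}$. Let $p_a$ be the probability of this event, and let $\xi_i^{(a)}$ be $\xi_i$ times its indicator. The numbers $e_a=2^ap_a$ satisfy $\sum_ae_a\le1/16$. Define

$$c_{ab}=\sum_{n=1}^{2^{\min\{a,b\}+1}}\big|\mathbb E\langle\xi_0^{(a)},\xi_n^{(b)}-\mathbb E\xi_n^{(b)}\rangle\big|.$$

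At scale $j$, only levels $a,b\ge j$ and lags $n<2^{j+1}$ occur, and lag $n$ occurs at most $n$ times. Since $\sum_{j:2^{j+1}>n}n2^{-j}\le4$,

$$\sum_j|\mathbb E\langle U_j'',V_j''\rangle|\le4\sum_{a,b}c_{ab}.$$

Apply Lemma 6(b) to $\sum_n\pm(\xi_n^{(b)}-\mathbb E\xi_n^{(b)})$, with the signs that remove the absolute values in $c_{ab}$. Both $\sigma$ and $B$ are at most $C2^{b/2}$, so

$$c_{ab}\le C\phi\,2^{(b-a)/2}e_a.\tag{12}$$

The sum over $a\ge b$ is thus at most $C\phi$.

For $a<b$, let $N_a,N_b$ count the terms of levels $a,b$ among $\xi_1,\dots,\xi_{2^{a+2}}$. Either count $N$ has mean at most $1/4$. Conditioning at the $v$th occurrence gives $P(N\ge v+1)\le\frac5{16}P(N\ge v)$, and hence $\mathbb EN^4\le C\,\mathbb EN$. By stationarity,

$$\sum_{n=1}^{2^{a+1}}P(\xi_0\text{ has level }a,\ \xi_n\text{ has level }b)\le2^{-a-1}\|N_a\|_4\|N_b\|_{4/3}\le Cp_a^{1/4}p_b^{3/4}.$$

The centering term $2^{a+1}p_ap_b$ obeys the same bound. Therefore

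$$c_{ab}\le C2^{-(b-a)/4}(e_a+e_b).\tag{13}$$

The geometric mean of (12) and (13), with weights $1/4$ and $3/4$, is at most $C\phi^{1/4}2^{-(b-a)/16}(e_a+e_b)$. Summing gives

$$\sum_j|\mathbb E\langle U_j'',V_j''\rangle|\le C\phi^{1/4}.\tag{14}$$

*Step 3.* Fix vectors $u_0,\dots,u_{k-1}$. When ordered by time, $\sum_j\langle u_j,V_j'\rangle$ is a sum of centered terms $g_i(z_i)$. These terms are bounded by $C\max_j|u_j|$, because $\sum_{j:\ell_j\ge v}2^{-j/2}v\le14$ for all $v\ge0$. Lemma 6(b) and (9) give

$$\Big|\sum_j\langle u_j,\mathbb E_0V_j'\rangle\Big|\le C\phi\Big(\max_j|u_j|+\max_b\mathbb E\Big|\sum_j\frac{\langle u_j,S_{b\wedge2^j}\rangle}{(2^j\bar h_j)^{1/2}}\Big|\Big).\tag{15}$$

By separability, almost surely this holds for all choices of the $u_j$ simultaneously.

In case (b), the last expectation is at most $\sum_{j<k}2^{(j-k)/2}|u_j|\le3\max_j|u_j|$. Hence $\sum_j|\mathbb E_0V_j'|\le C\phi$ a.s. By (10),

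$$\sum_j|\mathbb E\langle U_j,V_j'\rangle|\le C\phi\log(2k).$$

Together with (8), (11), and (14), this proves (b).

For (a), homogeneity and expansion in an orthonormal basis reduce the claim to $\mathcal H=\mathbb R$. Fix $n=2^j$, and put $q_i=2^{-i}(\mathbb ES_n^2-\mathbb ES_{n-2^i}^2)$ for $i\le j$. Then $q_j=h_j$, and for $i<j$ stationarity gives

$$|q_i-q_{i+1}|=2^{-i}\big|\mathbb E[S_{2^i}(S_n-S_{n-2^i})]\big|\le h_i.$$

Thus $|q_i|\le(j-i+1)\bar h_j$. Since $2\mathbb E(S_{2^i}S_n)=2^i(h_i+q_i)$, the first inequality in (8) gives

$$|\mathbb EV_iV_j|\le(j-i+1)(3/4)^{(j-i)/2}\qquad(i\le j).$$

The Gram matrix of the $V_j$ therefore has bounded operator norm. Use this for the terms of (15) with $2^j\le b$, and use (7) for those with $2^j>b$. The right side of (15) is then at most $C\phi(\sum_ju_j^2)^{1/2}$.

It follows that $\sum_j(\mathbb E_0V_j')^2\le C\phi^2$ a.s., and so $\sum_j|\mathbb EU_jV_j'|\le C\phi\sqrt k$. Young's inequality gives $\phi^{1/4}\log(2k)\le\phi\sqrt k+Ck^{-1/8}$. Now (a) follows from (8), (11), and (14). □

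For a mixing rate $\gamma$, put

$$\Gamma_m=\sum_{l=2}^m\frac{\gamma_l}{l\sqrt{\log l}},$$

and fix $l_0$ with $\gamma_{l_0}\le1/16$.

**Proposition 8.** *Suppose that $\phi_l\le\gamma_l$ for all $l$ and $\|\xi_0\|_2<\infty$.*

*(a) One has $\|S_m\|_2^2\le\Lambda_m\,m\|\xi_0\|_2^2$, where $\Lambda_m=C_\gamma e^{C\Gamma_m}\ge1$.*

*(b) Let $\gamma_l=O((\log l)^{-1/2})$ and $0<\delta<1$. If $\|\xi_0\|_2\le1$ and $\mathbb E|\langle u,\xi_0\rangle|\le m^{-\delta}$ for all unit vectors $u$, then $\|S_m\|_2^2\le C_{\gamma,\delta}\,m$.*

*(c) With $w=\sup_{|u|=1}\|\langle u,\xi_0\rangle\|_2$, one has*

$$\frac{\|S_m\|_2}{\sqrt m}\le C_\gamma\Big(\sum_{j\ge0}2^{-j/2}\big\|\max_{1\le i\le2^j}|\xi_i|\big\|_2+w\sqrt{\Lambda_m}\log(2m)\Big).\tag{16}$$

*Proof.* For (a) and (b) we may assume $\|\xi_0\|_2\le1$. Put $v_k=\bar h_k^{1/2}$, with $\bar h_k$ defined as above. Let $k\ge8$ be a power of two such that $l=2^{k/4}\ge l_0$.

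Divide time into periods of length $2^k$. Split each period into a long piece of length $2^k-l$ and a short piece of length $l$. The long pieces form a stationary sequence whose first mixing coefficient is at most $\gamma_l$, and so do the short pieces. The sum over a long piece has $L^2$ norm at most $2^{k/2}v_k+l$, and the sum over a short piece has $L^2$ norm at most $l$. Applying Proposition 7(a) to both sequences gives

$$v_{2k}\le v_k(1+2^{1-k/4})\exp\{C(\gamma_l\sqrt k+k^{-1/8})\}.\tag{17}$$

Iterate over these $k$ while $k<\log_2m$, starting from the trivial bound $v_k\le2^{k/2}$. We have

$$\gamma_l\sqrt k\le C\sum_{\sqrt l<i\le l}\frac{\gamma_i}{i\sqrt{\log i}},$$

and the ranges of summation are disjoint. With (7), this proves (a).

In case (b), each step (17) costs a bounded factor. If $2^k\le m^\delta$, the long sums divided by $2^{k/2}v_k+l$ also satisfy the hypothesis of Proposition 7(b). Using that bound for the long pieces and Proposition 7(a) for the short ones, we obtain

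$$v_{2k}\le v_k(1+C_\gamma2^{-k/4})\exp\{C_\gamma k^{-1/8}\log(2k)\}.$$

The product of these factors over all powers of two converges. At most $1+\log_2(1/\delta)$ further steps are needed to reach $m$. This proves (b).

For (c), first suppose that $\phi_1\le1/16$. For $n\le m$ and a unit vector $u$, apply Lemma 6(a) to $\langle u,S_n\rangle$, using part (a) to bound $\sigma$. The conditional Cauchy–Schwarz inequality gives

$$|\langle u,\mathbb E_0S_n\rangle|\le C\Big(w\sqrt{n\Lambda_m}+\big(\mathbb E_0\max_{1\le i\le n}|\xi_i|^2\big)^{1/2}\Big).$$

The right side does not depend on $u$, so it also bounds $|\mathbb E_0S_n|$. We now use the doubling argument of [14]:

$$\|S_{2n}\|_2^2\le2\|S_n\|_2^2+2\|S_n\|_2\|\mathbb E_0S_n\|_2\le2\big(\|S_n\|_2+\|\mathbb E_0S_n\|_2\big)^2.$$

Iteration and binary expansion give (16).

In general, split the sample into $l_0$ arithmetic progressions of step $l_0$. Each has first coefficient at most $1/16$ and still has mixing rate $\gamma$. The norms of the maxima in (16) increase by at most a factor $\sqrt{l_0}$. □

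## 3. Sample Error under Slow Mixing

From here on, constants may depend on $r,s,\gamma,\kappa,M,R$, but not on $m$, $\lambda$, $\eta$, or the process. Note that $\Lambda_m\le Ce^{C\sqrt{\log m}}$ for every mixing rate.

We first compare the population norm with the empirical norm. For independent samples, inequalities of this kind appear in [16]. Our proof adapts the Gaussian perturbation argument of PAC-Bayesian margin bounds [15].

**Lemma 9.** *If $\phi_l\le\gamma_l$ for all $l$, then with confidence $1-\eta/2$ every $f\in\mathcal H_K$ satisfies*

$$\|f\|_{\rho_X}^2\le\frac Cm\sum_{i=1}^mf(x_i)^2+\frac{C\Lambda_m\log^2(2m)\log(4/\eta)}m\|f\|_K^2.$$

*Proof.* We may rescale so that $\kappa=1$. The case $m<l_0$ is trivial. Otherwise put $n=\lfloor m/l_0\rfloor$ and $\Lambda=\Lambda_m$, and let $\hat\rho$ be the empirical measure of $x_{l_0},x_{2l_0},\dots,x_{nl_0}$.

For a Borel set $B$ with $q=\rho_X(B)>0$, divide this subsample into blocks of length $L=\lceil64\Lambda/q\rceil$. By Proposition 8(a) and Chebyshev's inequality, a complete block contains fewer than $32\Lambda$ visits to $B$ with probability at most $1/16$. Given the preceding blocks, this probability is at most $1/8$. Hence

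$$\mathbb E\exp\{-n\hat\rho(B)/(32\Lambda)\}\le\big(\tfrac18+\tfrac7{8e}\big)^{\lfloor n/L\rfloor}\le e^{-\lfloor n/L\rfloor/2}.$$

Since $Lq\le65\Lambda$, every Borel set $B$ satisfies

$$\mathbb Ee^{F(B)}\le2,\qquad F(B)=\frac n{32\Lambda}\Big(\frac{\rho_X(B)}5-\hat\rho(B)\Big).\tag{18}$$

Let $\{\psi_\nu\}$ be an orthonormal basis of $\mathcal H_K$. Put $G(x)=\sum_\nu\omega_\nu\psi_\nu(x)$, where the $\omega_\nu$ are independent standard normal variables, independent of the sample. We take the upper limit of the partial sums to obtain a jointly measurable version. With $a=\sqrt{2\log(2n)}$, we have $P(|G(x)|>a)\le1/n$ for each $x$.

By (18), Fubini's theorem, and Markov's inequality, with confidence $1-\eta/2$,

$$\mathbb E_\omega e^{F(\{|G|>2a\})}\le4/\eta.$$

Shifting $\omega$ by the coefficients of $g\in\mathcal H_K$ has relative entropy $\|g\|_K^2/2$. On the above event, the variational formula for relative entropy therefore gives, for all $g$,

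$$\mathbb E_\omega F(\{|G+g|>2a\})\le\tfrac12\|g\|_K^2+\log(4/\eta).$$

Consequently,

$$\rho_X(|g|>3a)\le5\hat\rho(|g|>a)+\frac6n+\frac{160\Lambda}n\Big(\tfrac12\|g\|_K^2+\log\frac4\eta\Big).$$

For $\|f\|_K=1$ and $0<v\le1$, take $g=af/v$ to obtain

$$\rho_X(|f|>3v)\le5\hat\rho(|f|>v)+\frac{C\Lambda\log(2n)\log(4/\eta)}{nv^2}.$$

Insert this into $\|f\|_{\rho_X}^2=\int_0^118v\,\rho_X(|f|>3v)\,dv$ on the range $v\ge n^{-1/2}$. The remaining range contributes at most $9/n$. Since $n\ge m/(2l_0)$, the lemma follows. □

Let $f_\lambda=(L_K+\lambda I)^{-1}L_Kf_\rho$, the minimizer of $\mathbb E(y-f(x))^2+\lambda\|f\|_K^2$.

**Proposition 10.** *Let $r>0$ and $\lambda\ge m^{-1/(2r+1)}$. For every process in $\mathcal P(r,s,\gamma)$, with confidence $1-\eta$,*

$$\|f_{\mathbf z,\lambda}-f_\lambda\|_{\rho_X}+\sqrt\lambda\,\|f_{\mathbf z,\lambda}-f_\lambda\|_K\le\frac C\eta\sqrt{\frac{\Lambda_m}{m\lambda}}.\tag{19}$$

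*If $\lambda=m^{-1/(2r+1)}$ and (A) or (B) holds, the factor $\Lambda_m$ can be omitted.*

*Proof.* On $\mathcal H_K$, put $T=L_K+\lambda I$ and $\hat T=\frac1m\sum_iK_{x_i}\otimes K_{x_i}+\lambda I$. Define

$$\varepsilon=y-f_\lambda(x),\qquad\chi(z)=\varepsilon\,T^{-1/2}K_x,\qquad\xi_i=\chi(z_i)-\mathbb E\chi.$$

The normal equations give $f_{\mathbf z,\lambda}-f_\lambda=m^{-1}\hat T^{-1}T^{1/2}S_m$.

Since $\Lambda_m\log^2(2m)/m\le C\lambda$, Lemma 9 gives $\|T^{1/2}\hat T^{-1}T^{1/2}\|\le C\log(4/\eta)$ with confidence $1-\eta/2$. Also $\|T^{1/2}f\|_K^2=\|f\|_{\rho_X}^2+\lambda\|f\|_K^2$. By Chebyshev's inequality, with confidence $1-\eta$ the left side of (19) is at most

$$C\eta^{-1}\|S_m\|_2/m.\tag{20}$$

Comparing $f_\lambda$ with $f=0$ shows that $\mathbb E\varepsilon^2\le M$. Hence $\|\xi_0\|_2^2\le\kappa^2M/\lambda$, and Proposition 8(a) proves (19).

Now let $\lambda=m^{-1/(2r+1)}$. By (20), it suffices to prove $\|S_m\|_2^2\le Cm/\lambda$. For a unit vector $u\in\mathcal H_K$, the function $g_u=T^{-1/2}u$ satisfies

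$$\langle u,\chi(z)\rangle_K=\varepsilon g_u(x),\qquad\|g_u\|_{\rho_X}\le1,\qquad\|g_u\|_\infty\le\kappa\lambda^{-1/2}.\tag{21}$$

*Case (B).* By (21), $\mathbb E|\langle u,\xi_0\rangle_K|\le2\sqrt M$. Divide $\xi_i$ by $(\kappa+2)\sqrt{M/\lambda}$ and apply Proposition 8(b) with $\delta=1/(4r+2)$.

*Case (A).* Put $r_0=\min\{r,1/2\}$, and choose $q>2$ with $1/2-1/q<r_0$. For every $\alpha>0$, (2) and the spectral theorem give $\|f_\alpha-f_\rho\|_{\rho_X}\le C\alpha^{r_0}$ and $\|f_\alpha\|_\infty\le C\alpha^{r_0-1/2}$. By interpolation,

$$\|f_\alpha-f_{2\alpha}\|_{L^q_{\rho_X}}\le C\alpha^{r_0-1/2+1/q}.$$

Summing over $\alpha=2^i\lambda\le1$ shows that $\|f_\lambda\|_{L^q_{\rho_X}}\le C$. Together with (3), this gives

$$\tau(v):=\mathbb E\varepsilon^2\mathbf 1\{|\varepsilon|>v\}\le Ce^{-(\log v)^s}\qquad(v\ge1).$$

Since $\mathbb E\max_{1\le i\le n}\varepsilon_i^2\le\sqrt n+n\tau(n^{1/4})$, the series in (16) is at most $C\lambda^{-1/2}$. Splitting at $|\varepsilon|=\lambda^{-1/4}$ in (21) gives

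$$w^2\le\lambda^{-1/2}+\kappa^2\lambda^{-1}\tau(\lambda^{-1/4})\le C\lambda^{-1}e^{-c(\log m)^s}.$$

Condition (A) implies $\Gamma_m=o((\log m)^s)$. Thus $w^2\Lambda_m\log^2(2m)\le C/\lambda$, and Proposition 8(c) completes the proof. □

## 4. Mixing Samples with a Hidden Change of Mean

The lower bound rests on two processes that are hard to distinguish from $n$ observations, although their means can differ by much more than $n^{-1/2}$. We build them from weak majority votes on many time scales.

Votes over growing windows go back to Bramson and Kalikow [17]. Controlling the influence of the past by a sum of squares is the idea of Johansson and Öberg [18]. In our construction each vote is delayed and acts on the residual left by the smaller scales. This makes the gains at different scales multiply.

**Proposition 11.** *Let $k\ge1$, $n\ge4^k$, $L=4^{k+1}$, and $0<\delta\le1/4$. There are stationary real sequences $Y^0,Y^1$ with the following properties.*

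*(a) Both satisfy $|Y_i|\le|\zeta_i|+1$, where $\zeta_i$ is standard normal. Moreover,*

$$\mathbb EY_i^0=0,\qquad\mathbb EY_i^1\ge\frac1{2\sqrt n}\,e^{\delta\sqrt k/10}.$$

*(b) Both have mixing coefficients $\phi^Y_{d+1}\le\min\{\delta,e^{-d/L}\}$ for all $d\ge0$.*

*(c) The laws of their first $n$ terms are at total variation distance at most $1/2$.*

*Proof.* Let $\{\zeta_i\}_{i\in\mathbb Z}$ be independent standard normal variables. Put $\epsilon=\delta/(4\sqrt k)$ and $\theta_1=1/(2\sqrt n)$. For $\theta\in\{0,\theta_1\}$, consider the equations

$$W_{j,i}=\zeta_i+\theta+\epsilon\sum_{\nu=j}^k2^{-\nu}\sigma_{\nu,i},\qquad\sigma_{j,i}=\operatorname{sgn}\sum_{u=4^j+1}^{2\cdot4^j}W_{j,i-u}\qquad(1\le j\le k),\tag{22}$$

where $\operatorname{sgn}0=1$. Put also $W_{k+1,i}=\zeta_i+\theta$.

Start with all signs equal to $1$ and iterate (22). The map is monotone, so the iterates decrease. Each equation involves finitely many signs, so the limit is a solution. By induction on the iteration, this solution is stationary and nondecreasing in $\theta$, and $\sigma_{j,i}$ depends only on the $\zeta_u$ with $u<i-4^j$.

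*The means.* Let $\mu_j=\mathbb E(W_{j,i}^{\theta_1}-W_{j,i}^0)\ge0$, so that $\mu_{k+1}=\theta_1$. Let $I$ be the window of $4^j$ times used by $\sigma_{j,i}$. Then $\sigma_{j,i}^\theta=\operatorname{sgn}(G+D^\theta)$, where

$$G=2^{-j}\sum_{u\in I}\zeta_u,\qquad D^\theta=2^{-j}\sum_{u\in I}(W_{j,u}^\theta-\zeta_u).$$

Because of the delay, $D^\theta$ depends only on variables $\zeta_u$ preceding $I$. It is therefore independent of the standard normal variable $G$. Furthermore,

$$|D^\theta|\le2^j\theta+2\epsilon\le1,\qquad D^{\theta_1}\ge D^0,\qquad\mathbb E(D^{\theta_1}-D^0)=2^j\mu_j.$$

The function $v\mapsto\mathbb E\operatorname{sgn}(G+v)$ has derivative at least $2/5$ on $[-1,1]$. Hence

$$\mu_j-\mu_{j+1}=\epsilon2^{-j}\,\mathbb E(\sigma_{j,i}^{\theta_1}-\sigma_{j,i}^0)\ge\tfrac25\epsilon\mu_j.$$

It follows that $\mu_1\ge\theta_1e^{2k\epsilon/5}=\theta_1e^{\delta\sqrt k/10}$. Define $Y^0,Y^1$ by subtracting $\mathbb EW_{1,0}^0$ from the two versions of $W_i:=W_{1,i}$. Since $\theta_1+2\epsilon\le1$, this proves (a).

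*Dependence on the past.* We have $W_{j+1,i}=W_{j,i}-\epsilon2^{-j}\sigma_{j,i}$. By induction on $j$, the sign $\sigma_{j,i}$ is a function of $W_{i-1},\dots,W_{i-4^{j+1}}$, and this function does not depend on $\theta$. Thus $W$ is a Markov chain of order $L$. Its transitions are normal, with variance one and mean $\theta+\epsilon\sum_j2^{-j}\sigma_{j,i}$.

Fix $\theta$ and two arbitrary pasts up to time $0$. Along any common continuation, the two conditional means at time $i\ge1$ differ by at most

$$d_i=2\epsilon\sum_{j\le k,\ 4^{j+1}\ge i}2^{-j}.$$

These bounds satisfy

$$\sum_{i\ge1}d_i^2=16\epsilon^2\sum_{j,\nu=1}^k2^{-|j-\nu|}\le48k\epsilon^2=3\delta^2.$$

By the chain rule, the relative entropy between the two laws of the entire future is at most $3\delta^2/2$. By Pinsker's inequality, their total variation distance is at most $\delta$.

In particular, the Markov chain of successive blocks of length $L$ contracts total variation by the factor $\delta$. The two laws of the future after time $vL$ are therefore within $\delta^{v+1}$. Averaging over one of the pasts gives $\phi^Y_{d+1}\le\delta^{1+\lfloor d/L\rfloor}$, which implies (b).

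Finally, compare the two values of $\theta$, again with arbitrary pasts. The differences between the first $n$ conditional means have Euclidean norm at most $\theta_1\sqrt n+\sqrt3\,\delta\le1$. The relative entropy is at most $1/2$, and so is the total variation distance. Averaging over the pasts proves (c). □

## 5. Error Bounds and Learning Rates

Under (2), the spectral theorem gives the standard approximation bounds [2]

$$\|f_\lambda-f_\rho\|_{\rho_X}\le R\lambda^r\quad(0<r\le1),\qquad\|f_\lambda-f_\rho\|_K\le R\lambda^{r-1/2}\quad(\tfrac12<r\le\tfrac32).\tag{23}$$

*Proof of Theorem 2.* For $\lambda=m^{-1/(2r+1)}$ we have $(m\lambda)^{-1/2}=\lambda^r$. Combine (23) with the second assertion of Proposition 10. □

*Proof of Theorem 3.* Choose $u,v\in X$ such that $K_u,K_v$ are linearly independent. Let $g_0>0$ be the least eigenvalue of their Gram matrix.

*Parameters.* Let $k$ be the largest integer with $4^k\le m^{r/(2r+1)}$. Choose $c_1=c_1(r)>0$ so that $c_1\sqrt{\log m}\le\sqrt k/20$ for large $m$. Put

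$$\pi=(A_m/m)^{1/(2r+1)},\qquad n=\lceil8m\pi\rceil,\qquad\delta=\gamma_m/4.$$

Since $A_m=m^{o(1)}$, for large $m$ we have $1/m\le\pi\le1/2$ and $4^k\le n\le9m\pi$. Take $Y^0,Y^1$ from Proposition 11, and write $\mu=\mathbb EY_i^1$. Then

$$\mu^2\ge\frac{A_me^{(\log m)^s}}{36m\pi}=\frac{\pi^{2r}e^{(\log m)^s}}{36}.$$

Set $\beta=c_2\pi^r/\mu$, where $c_2\le1/6$ is a small positive constant. Thus

$$\beta^2e^{(\log m)^s}\le36c_2^2.\tag{24}$$

*The two processes.* Let $Y$ be $Y^0$ or $Y^1$. Let the $x_i$ be independent of each other and of $Y$, with $P(x_i=v)=\pi$ and $P(x_i=u)=1-\pi$. Put $y_i=0$ when $x_i=u$. At successive visits to $v$, output the successive terms of $\beta\pi^{-1/2}Y$, using $Y_1$ at the first visit after time $0$. A time shift moves $Y$ by an amount depending only on the inputs, so $\{(x_i,y_i)\}$ is stationary.

*The source condition.* On $\{u,v\}$, the two regression functions are $0$ and $c_2\pi^{r-1/2}\mathbf 1_{\{v\}}$. Their distance in $L^2_{\rho_X}$ is $c_2\pi^r$. Both eigenvalues of $L_K$ on this two-dimensional space are at least $g_0\pi$. Hence (2) holds if $c_2\le Rg_0^r$.

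*The moment condition.* Since $\beta\pi^{-1/2}\le m$, for $s>0$ the output at a visit to $v$ satisfies

$$(\log_+|y|)^s\le(\log m)^s+(\log_+|Y_j|)^s,$$

where $Y_j$ is the term used at that visit. By Proposition 11(a) and (24), the left side of (3) is at most $Cc_2^2$. For $s=0$, the same bound holds for $\mathbb Ey^2$. It is at most $M$ when $c_2$ is small.

*The mixing condition.* Let $D$ count the visits to $v$ at times $1,\dots,l-1$. The past of the process is determined by $(x_i,Y_i)_{i\le0}$. Its future from time $l$ is a fixed function of $(x_i)_{i\ge l}$ and $(Y_{D+i})_{i\ge1}$. Conditioning also on $x_1,\dots,x_{l-1}$ and using Proposition 11(b), we get

$$\phi_l\le\mathbb E\phi^Y_{D+1}\le\min\{\delta,\mathbb Ee^{-D/L}\}\le\min\{\delta,e^{-\pi(l-1)/(2L)}\}.$$

For $l\le m$ this is at most $\gamma_m\le\gamma_l$. Fix $\nu$ with $(r+1)/(2r+1)<\nu<1$. For large $m$ we have $\pi/L\ge m^{-\nu}$. For $l>m$ it follows that $\phi_l\le\exp\{-(l-1)l^{-\nu}/2\}$, which is at most $\gamma_l$ for large $m$ because $\inf_l l\gamma_l>0$. Both processes therefore belong to $\mathcal P(r,s,\gamma)$.

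*Indistinguishability.* Use the same inputs for both processes. Independently of the inputs, couple the first $n$ terms of $Y^0,Y^1$ so that they agree with probability at least $1/2$. By Markov's inequality, the sample contains at most $n$ visits to $v$ with probability at least $7/8$. The two samples thus coincide with probability at least $7/16$.

On that event, any estimator is at distance at least $c_2\pi^r/2$ from one of the two regression functions. For one of the two processes, an error of this size has probability at least $7/32>1/5$. This proves (4).

For $r>1/2$, evaluation at $v$ shows that the two regression functions are at distance at least $c_2\pi^{r-1/2}/\kappa$ in $\mathcal H_K$. The same argument applies. □

*Proof of Theorem 4.* Here $\Gamma_m\le C(\log m)^{1/2-t}$, so $\Lambda_m\le C\exp\{C_0(\log m)^{1/2-t}\}$ for a suitable $C_0>0$. The stated choice of $\lambda$ gives $\Lambda_m/(m\lambda)\le C\lambda^{2r}$. The upper bound follows from (19) and (23). The lower bound follows from Theorem 3, since $s<1/2-t$. □

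*Proof of Corollary 5.* For $p>2$, apply Theorem 2(A) with $s=1/2$. For $p=2$, sufficiency is Theorem 2(B). If $\gamma_m\sqrt{\log m}$ is unbounded, then so is $A_m$ with $s=0$, and Theorem 3 rules out the independent rate for every estimator. □
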